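\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumptions}{Assumptions}
\newcommand{\qed}{\mbox{}\hfill$\Box$}
\newcommand{\pf}{\noindent{\it Proof: }}
\newcommand{\R}{{\mathbb R}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\fm}{{\mathfrak m}}
\newcommand{\bt}{{\bar\theta}}

\title{Finite Missing Data for Proximal Point Algorithms:\\
A Positivstellensatz for the Kullback-Leibler Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The EM algorithm is a proximal point method whose penalty is a
Kullback-Leibler (KL) divergence between laws of the missing data. We prove a
converse in which the missing data take finitely many values. It concerns
penalties that combine logarithms of rational functions with rational
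coefficients of arbitrary sign. If the coefficients are bounded, such a
penalty is nonnegative if and only if adding an arbitrarily small multiple of
one fixed Kullback term makes it {\it exactly} the KL divergence of a finite
model. A penalty that dominates a positive multiple of this term needs no
addition. Finitely many Poisson counts handle unbounded coefficients. We also
prove a rigidity theorem: finite missing data that realize an analytic penalty
on some open set realize it on its whole connected domain. For the Poisson
inverse problem with a positive kernel, these results give the exact threshold
up to which the over-relaxed Shepp-Vardi surrogate comes from finite missing
data.
\end{abstract}

\noindent{\bf Keywords}: {\it EM algorithm, MM algorithm, Kullback proximal
point, data augmentation, Positivstellensatz, emission tomography.}

\section{Introduction}

Monotone algorithms for maximum likelihood (ML) estimation are designed in two
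ways. The expectation maximization (EM) algorithm \cite{DLR} starts from
missing data, and one can accelerate it by making these data less informative
\cite{FH,MvD}. Minorize-maximize (MM) algorithms \cite{LHY} start from an
inequality. Chr\'etien and Hero \cite{CH,CH2} identified EM as a proximal point
algorithm with a Kullback-Leibler (KL) penalty. An MM algorithm is a proximal
point algorithm as well, its penalty being the gap in the inequality. Meng
\cite{Meng} asked whether the second method of design is really more general
than the first. In proximal terms, he asked which penalties are KL divergences.

This paper treats the question for missing data with finitely many values, the
kind used in mixtures, hidden Markov models and emission tomography. The
penalties of these models have the form
\begin{equation}\label{intro}
D(\bt,\theta)=\sum_j b_j(\bt)\log\frac{h_j(\bt)}{h_j(\theta)}
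\end{equation}
with rational functions $b_j$ and $h_j$. The form is preserved when penalties
are reweighted or subtracted from one another, as happens in over-relaxation,
but the missing data are then lost from view. We prove that they can be
recovered. If the $b_j$ are bounded and $D\ge0$, there is a fixed KL divergence
$U$ such that for every $\beta>0$
\begin{equation}\label{goal}
D(\bt,\theta)+\beta U(\bt,\theta)=\sum_{z=1}^{N}k_z(\bt)
\log\frac{k_z(\bt)}{k_z(\theta)},\qquad k_z>0,\quad\sum_zk_z=1,
\end{equation}
for some finite family $k$. For penalties on a simplex that are regular up to
the boundary, $U$ is the ordinary multinomial divergence and the $k_z$ are
rational. If such a penalty satisfies $D\ge cU$ with $c>0$, one can take
$\beta=0$. Thus Gibbs' inequality certifies the inequalities $D\ge0$ in the way
that sums of squares certify polynomial inequalities.

Missing data have been found for particular MM algorithms, notably by Caron and
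Doucet \cite{CD} for Bradley-Terry models. Wu and Lange \cite{WL} list others
for which they could see none. Exponential families realize a special class of
Bregman divergences \cite{BMDG}. The closest general result is the theorem of
L\^e \cite{Le} that every compact statistical manifold embeds in a finite
probability simplex. It provides a finite model whose KL divergence agrees with
a given smooth nondegenerate penalty to third order along the diagonal
$\bt=\theta$.

Identity (\ref{goal}), by comparison, holds at every pair of points, as it must
if the E-step is to produce the given surrogate. This requirement is rigid. We
show that a finite model that realizes an analytic penalty on an open set
continues to the whole domain of the penalty. So a surrogate that is a valid
lower bound only near the ML estimate never comes from finite missing data,
even locally.

The proof of (\ref{goal}) borrows three ideas. The first is to realize rational
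functions by repeated sampling, as Mossel and Peres \cite{MP} do. The second is
the relation between the chain rule of entropy and derivations, due to
Cathelineau \cite{Cat}; see also Bloch and Kato \cite{BK}. The third is
localization by order units and multiplicative functionals, which Burgdorf,
Scheiderer and Schweighofer \cite{BSS} use for sums of squares. The new steps
are to show that finite KL divergences form an ordered module, up to
arbitrarily small errors, and to analyze the positive functionals on it.

Section \ref{sec:back} reviews the proximal form of EM. Section \ref{sec:pen}
proves the rigidity theorem and defines the class of penalties. Section
\ref{sec:main} proves the main theorem. Section \ref{sec:ext} removes the
regularity assumption at the boundary and admits rational terms in the penalty.
Section \ref{sec:poisson} treats the Poisson inverse problem.

\section{Background}\label{sec:back}

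Let $l_y(\theta)=\log g(y;\theta)$, $\theta\in\Theta$, be the log-likelihood of
an observation $y$. A {\it finite model} on $\Theta$ is a finite family
$k=(k_z)$ of positive functions with sum one. We regard it as the conditional
law of missing data $Z$ given $y$, so that the complete data have density
$g(y;\theta)k_z(\theta)$. The observation is fixed throughout. If the sample
space is discrete, a model can be chosen for each $y$ separately.

A {\it kernel} is a real function on $\Theta\times\Theta$. For a function $a$
and a kernel $E$, the product $aE$ always means $a(\bt)E(\bt,\theta)$. For
$h>0$, a finite model $k$ and $0<u<1$, put
\[
L[h](\bt,\theta)=\log\frac{h(\bt)}{h(\theta)},\qquad
I[k]=\sum_zk_zL[k_z],\qquad H[u]=I[(u,1-u)].
\]
We call the kernels $I[k]$ {\it finite Kullback penalties}. Positivity of the
$k_z$ is no restriction, since laws at finite mutual KL divergence have the
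same support.

The E-step at $\bt$ computes $\sum_zk_z(\bt)\log\{g(y;\theta)k_z(\theta)\}$.
Up to a term independent of $\theta$, this is $l_y(\theta)-I[k](\bt,\theta)$.
Hence EM is the iteration
\begin{equation}\label{prox}
\bt\longmapsto{\rm argmax}_{\theta\in\Theta}\{l_y(\theta)-D(\bt,\theta)\}
\end{equation}
with $D=I[k]$ \cite[Proposition 1]{CH}. An MM algorithm is (\ref{prox}) with any
kernel $D\ge0$ that vanishes on the diagonal. Its surrogate $l_y-D$ is produced
by an E-step with finite missing data exactly when $D$ is a finite Kullback
penalty.

\section{Proximal penalties and finite missing data}\label{sec:pen}

\subsection{Rigidity}

We begin with an obstruction, which resembles Calabi's extension theorem for
K\"ahler immersions \cite{Cal}. No regularity of the model is assumed.

\begin{theorem}\label{rigid}
Let $\Theta$ be a connected real analytic manifold and $D$ an analytic kernel.
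Suppose that $D=I[k]$ on $O\times O$, where $O\subset\Theta$ is open and
nonempty and $k$ is a finite model on $O$. Then $k$ extends to an analytic
finite model on $\Theta$ with $D=I[k]$ everywhere. In particular $D\ge0$, and
$D(\cdot,\theta)$ is bounded for each $\theta$.
\end{theorem}

\pf Fix $\theta_0\in O$ and consider the vectors
$t_\theta=\log k(\theta)-\log k(\theta_0)$, $\theta\in O$. Choose
$t_{\theta_1},\dots,t_{\theta_d}$ forming a basis of their span modulo constant
vectors. If $d=0$, then $k$ is constant and $D=0$. Otherwise all $k(\theta)$
lie in the minimal exponential family $\mathcal E$ of laws proportional to
$k(\theta_0)\exp(\sum_j\eta_jt_{\theta_j})$, $\eta\in\R^d$. Its mean map is an
analytic diffeomorphism onto an open set $B\subset\R^d$. For $\theta\in O$ the
mean of $k(\theta)$ is
\[
{\sf m}(\theta)=\bigl(D(\theta,\theta_0)-D(\theta,\theta_j)\bigr)_{j=1}^d ,
\]
and this formula defines an analytic map on all of $\Theta$.

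On the open set ${\sf m}^{-1}(B)\supset O$, extend $k$ by letting $k(\theta)$
be the member of $\mathcal E$ with mean ${\sf m}(\theta)$. Let $\Theta'$ be the
component of this set that contains $\theta_0$. By analytic continuation,
$D=I[k]$ on $\Theta'\times\Theta'$. Suppose that $\theta^\nu\in\Theta'$
converges to $\theta\in\Theta$. Then
$I[k](\theta_0,\theta^\nu)=D(\theta_0,\theta^\nu)$ is bounded, so the
$k_z(\theta^\nu)$ stay away from zero. The natural parameters of
$k(\theta^\nu)$ are therefore bounded, and a subsequence converges. It follows
that ${\sf m}(\theta)\in B$, and so $\theta\in\Theta'$. Thus $\Theta'$ is open
and closed, and $\Theta'=\Theta$. Finally,
$0\le I[k](\bt,\theta)\le-\log\min_zk_z(\theta)$. \qed

For example, the classical penalty $\|\theta-\bt\|^2$ is unbounded in $\bt$ on
$\R^p$. It is therefore not a finite Kullback penalty on any open set.

\subsection{Log-rational penalties}

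Let $s_1,\dots,s_m$ be nonconstant affine functions on $\R^n$, and let $M$ be
the common zero set of finitely many polynomials $q_j$. We allow $M=\R^n$. Put
\[
\Pi=\{s_1\ge0,\dots,s_m\ge0\},\qquad K=M\cap\Pi,\qquad
\Theta=K\cap\{s_1>0,\dots,s_m>0\}.
\]

\begin{assumptions}\label{ass}
The set $K$ is nonempty, and the following hold.
\begin{itemize}
\item[(i)] $\Pi$ is compact with nonempty interior, and $\sum_is_i=1$.
\item[(ii)] Near each point of $K$, the set $M$ is an analytic manifold of
dimension $p\ge1$ whose normal space is spanned by the $\nabla q_j$.
\item[(iii)] At each $\theta\in K$, the differentials of the $s_i$ that vanish
at $\theta$ are linearly independent on the tangent space $T_\theta M$.
\end{itemize}
\end{assumptions}

The normalization in (i) can be arranged by rescaling. By (iii), $K$ is a
manifold with corners and $\Theta$ is its dense interior. Examples are
simplices, products of simplices, boxes and spheres. A radical such as
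$\sqrt{1+\theta_1^2}$ can be accommodated by adjoining it as a coordinate. The
{\it reference penalty} is $U=I[s]$. By Pinsker's inequality, there is $c_0>0$
with
\begin{equation}\label{pinsker}
U(\bt,\theta)\ge c_0\|\theta-\bt\|^2 .
\end{equation}

Let $A$ be the algebra of functions on $K$ that are quotients of polynomials
with denominator positive on $K$. Let $A_+$ be the set of its elements that are
positive on $K$. A kernel is {\it log-rational} if it is a finite sum
\begin{equation}\label{form}
D=\sum_{i=1}^ma_is_iL[s_i]+\sum_jb_jL[h_j],\qquad a_i,b_j\in A,\quad h_j\in A_+ .
\end{equation}
These kernels form an $A$-module $\cW$.

The orthogonal projector $\sf P$ onto $T_\theta M$ has entries in $A$. Indeed,
$B=\sum_j\nabla q_j\nabla q_j^{\sf T}$ has null space $T_\theta M$. So
$\det(t\,{\rm Id}-B)=t^p\chi(t)$ with $\chi(0)\ne0$ on $K$, and
\begin{equation}\label{proj}
{\sf P}=\chi(B)/\chi(0).
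\end{equation}
The gradient along $M$ of $-D(\bt,\cdot)$ at the point $\bt$ is the value at
$\bt$ of
\[
\Omega(D)={\sf P}\Bigl(\sum_ia_i\nabla s_i+\sum_jb_j\frac{\nabla h_j}{h_j}\Bigr)
\in A^n .
\]
Hence $\Omega$ is a well defined $A$-linear map on $\cW$. We write $\cV$ for
its null space. Every nonnegative kernel in $\cW$ lies in $\cV$, because it is
minimal on the diagonal.

\section{Existence of the missing data}\label{sec:main}

Assumptions \ref{ass} are in force throughout this section. We often use the
following fact, which we call Dini's argument. If continuous functions on a
compact set increase to a limit with values in $(0,\infty]$, then one of them
is positive everywhere.

\subsection{The chain rule and an order on kernels}

Let $\cC$ be the set of kernels $I[k]$, where $k$ is a finite model on $\Theta$
with entries in $A$.

\begin{lemma}\label{chain}
The set $\cC$ is a convex cone. For a finite model $k$ with entries in $A$, the
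following hold.
\begin{itemize}
\item[(i)] If $E_z\in\cC$ and $\epsilon>0$, then
$\epsilon I[k]+\sum_zk_zE_z\in\cC$.
\item[(ii)] If $k$ is obtained by merging cells of a model $k'$ with entries in
$A$, and each cell formed by an actual merger lies in $A_+$, then
$2I[k']-I[k]\in\cC$.
\end{itemize}
\end{lemma}

\pf If $E_z=I[k^z]$, the two-stage model $(k_zk^z_{z'})_{z,z'}$ has divergence
$I[k]+\sum_zk_zE_z$. Taking all $E_z$ equal shows that $\cC$ is closed under
addition. Taking $k$ constant shows that it is convex. As $0\in\cC$, it is a
convex cone. Replacing $E_z$ by $E_z/\epsilon$ and multiplying by $\epsilon$
gives (i). In (ii) the conditional models have entries in $A$, so
$I[k']=I[k]+\sum_zk_zE_z$ with $E_z\in\cC$. Then
$2I[k']-I[k]=I[k]+\sum_zk_z(2E_z)\in\cC$. \qed

For kernels $E$ and $F$ we write $E\preceq F$ if
\[
F-E+\epsilon U\in\cC\quad\text{for every }\epsilon>0 .
\]
This relation is transitive, respects sums and positive multiples, and implies
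$E\le F$ pointwise. If $E\succeq-\epsilon U$ for every $\epsilon>0$, then
$E\succeq0$. We call $E$ {\it dominated} if $-tU\preceq E\preceq tU$ for some
$t>0$. Our aim is to show that on $\cW$ the relation $\preceq$ is the pointwise
order.

\begin{lemma}\label{module}
(i) If $u$ and $1-u$ lie in $A_+$, then $H[u]$ is dominated. (ii) If $a\in A_+$
and $E\succeq0$, then $aE\succeq0$. (iii) The dominated kernels form an
$A$-module.
\end{lemma}

\pf Letting $\epsilon\to0$ in Lemma \ref{chain}(i) gives
\begin{equation}\label{mult}
I[k]\in\cC\text{ dominated},\quad E\in\cC\quad\Longrightarrow\quad k_zE\succeq0 .
\end{equation}

Let $R_1,R_2$ be polynomials that are positive on $K$. After adding a large
multiple of $\sum_jq_j^2$, they are positive on $\Pi$. Handelman's theorem
\cite{Han} states that a polynomial positive on $\Pi$ is a nonnegative linear
combination of products of the $s_i$. Multiplying terms by powers of
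$\sum_is_i=1$, we obtain, for some $d\ge1$,
\[
R_\nu=\sum_{{\bf i}\in\{1,\dots,m\}^d}c_{\nu{\bf i}}\,s_{i_1}\cdots s_{i_d},
\qquad c_{\nu{\bf i}}\ge0,\quad\nu=1,2 .
\]
Choose $\tau>0$ with $\tau(c_{1{\bf i}}+c_{2{\bf i}})<1$ for all $\bf i$. The
products $s_{i_1}\cdots s_{i_d}$ form a model with divergence $dU$. Split each
cell in the constant proportions $\tau c_{1{\bf i}}$, $\tau c_{2{\bf i}}$ and
the rest, discarding empty cells. This does not change the divergence. Merging
over $\bf i$ now gives the model $k=(\tau R_1,\tau R_2,1-\tau R_1-\tau R_2)$,
whose entries lie in $A_+$. By Lemma \ref{chain}(ii),
\begin{equation}\label{three}
0\preceq I[k]\preceq2dU .
\end{equation}
In view of (\ref{mult}), $RE\succeq0$ whenever $E\in\cC$ and $R$ is a
polynomial positive on $K$.

For (i), write $u=R_1/R$ with $R=R_1+R_2$ and $R_1,R_2$ as above. Take
$0<c<\min_KR$. The chain rule gives
\[
I[k]=H[\tau R]+\tau(R-c)H[u]+\tau cH[u]\succeq\tau cH[u]\succeq0,
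\]
and (i) follows from (\ref{three}).

For (ii), scale $a$ so that $a<1$ on $K$. By (i) and (\ref{mult}), $aF\succeq0$
and $(1-a)F\succeq0$ for all $F\in\cC$. In particular
$0\preceq aU\preceq U$. If $E\succeq0$, then
$aE=a(E+\epsilon U)-\epsilon aU\succeq-\epsilon U$ for every $\epsilon>0$,
which proves (ii). If $\pm E\preceq tU$, then $\pm aE\preceq taU\preceq tU$.
This proves (iii), because $A=A_+-A_+$. \qed

\subsection{Domination}

For positive functions $h,h'$ we have the identity
\begin{equation}\label{add}
hL[h]+h'L[h']-(h+h')L[h+h']=(h+h')\,H\Bigl[\frac h{h+h'}\Bigr].
\end{equation}
As in \cite{BK,Cat}, it makes $h\mapsto hL[h]$ a derivation modulo the
right-hand sides.

\begin{lemma}\label{dom}
Every kernel in $\cV$ is dominated.
\end{lemma}

\pf We work in the quotient of $\cW$ by its submodule of dominated kernels. For
$h\in A_+$ let $\delta h$ be the class of $hL[h]$. Positive constants are sent
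to zero, and $\delta(hh')=h\,\delta h'+h'\,\delta h$. By (\ref{add}) and Lemma
\ref{module}, $\delta(h+h')=\delta h+\delta h'$. For $a\in A$ we may therefore
define $\delta a=\delta(a+t)$, with $t$ any large constant. This extension is
additive and commutes with positive scalars. Expanding
$\delta((a+t)(b+t))$ shows that it obeys the Leibniz rule. So $\delta$ is an
$\R$-linear derivation of $A$.

Let $\delta\theta$ be the vector with entries $\delta\theta_\nu$. Then
$\delta a=\nabla a\cdot\delta\theta$ for any rational expression of $a$. Since
$q_j=0$ in $A$, we have $\nabla q_j\cdot\delta\theta=0$. Thus
$B\,\delta\theta=0$, and ${\sf P}\delta\theta=\delta\theta$ by (\ref{proj}).
Hence $\delta a=({\sf P}\nabla a)\cdot\delta\theta$.

Next merge all cells but the $i$th in the model $(s_1/2,\dots,s_m/2,1/2)$. By
Lemma \ref{chain}(ii), the kernel
\[
H[s_i/2]=\tfrac12s_iL[s_i]+(1-s_i/2)L[1-s_i/2]
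\]
is dominated. So the class of $s_iL[s_i]$ is $-2\delta(1-s_i/2)=\delta s_i$.
The class of the kernel (\ref{form}) is therefore
$\Omega(D)\cdot\delta\theta$, which vanishes for $D\in\cV$. \qed

\subsection{Localization at the current iterate}

Fix $\theta_0\in K$, and put
\[
\fm=\{u\in A:u(\theta_0)=0\},\qquad G=\{h\in A_+:h(\theta_0)=1\}.
\]
Let $v$ be a $C^2$ function on a neighborhood of $K$ in $M$. We call $v$
{\it strict} if $v$ and $dv$ vanish at $\theta_0$, its Hessian there is
positive definite on $T_{\theta_0}M$, and $v>0$ on $K\setminus\{\theta_0\}$.

\begin{lemma}\label{hom}
Let $\Lambda:G\to\R$ be convex, with $\Lambda(hh')=\Lambda(h)+\Lambda(h')$. Let
$h_j\in G$ and $\alpha_j\in\R$. If $v=-\sum_j\alpha_j\log h_j$ is strict, then
$\sum_j\alpha_j\Lambda(h_j)\ge0$.
\end{lemma}

\pf {\it Step 1: the derivative of $\Lambda$.} For $u\in\fm$, the function
$t\mapsto\Lambda(1+tu)$ is finite and convex near $0$, and vanishes at $0$. Let
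$-\mu(u)$ be its right derivative there. It is sublinear in $u$. By convexity,
\[
0\le\Lambda(1+tu)+\Lambda(1-tu)=\Lambda(1-t^2u^2)=O(t^2).
\]
Dividing by $t$ shows that $\mu$ is odd, hence linear. Dividing by $t^2$ then
shows that $\mu(u^2)\ge0$. Since
$1+(t+t')u=(1+tu)\{1+t'u/(1+tu)\}$, the convex function $\Lambda(1+tu)$ has
derivative $-\mu(u/(1+tu))$ at every $t$ of its domain. This derivative is then
continuous. For $1+u\in G$ we obtain
\begin{equation}\label{int}
\Lambda(1+u)=-\int_0^1\mu\Bigl(\frac u{1+tu}\Bigr)dt\ \ge\ -\mu(u).
\end{equation}

{\it Step 2: $\mu(aw^2)\ge0$ for $a\in A_+$ and $w\in\fm$.} For $u\in\fm$ and
$t\ge0$,
\[
\frac{u^2}{1+tu^2}=\Bigl(\frac u{1+tu^2}\Bigr)^2+t\Bigl(\frac{u^2}{1+tu^2}\Bigr)^2 ,
\]
so $\Lambda(1+u^2)\le0$ by (\ref{int}). Suppose that $|u|<1$ on $K$. Then
$\Lambda(1-u^4)=\Lambda(1-u^2)+\Lambda(1+u^2)\le\Lambda(1-u^2)$. Iterating and
using (\ref{int}) again, we get
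\begin{equation}\label{mom}
0\le\mu(u^{2^r})\le\Lambda(1-u^{2^r})\le\Lambda(1-u^2),\qquad r\ge1 .
\end{equation}
The functional $\mu_w(a)=\mu(aw^2)$ on $A$ is nonnegative on squares. By the
Cauchy-Schwarz inequality for $\mu$,
$\mu_w(u^{2^r})\le\mu(u^{2^{r+1}})^{1/2}\mu(w^4)^{1/2}$, which is bounded in $r$
by (\ref{mom}). Applying the Cauchy-Schwarz inequality for $\mu_w$ repeatedly,
as in the theory of moments \cite{BM}, gives
\[
|\mu_w(u)|\le\mu_w(1)^{1-2^{-r}}\mu_w(u^{2^r})^{2^{-r}} .
\]
Letting $r\to\infty$, we find $|\mu_w(u)|\le\mu_w(1)$. Since $A=\R\oplus\fm$,
it follows that $|\mu_w(a)|\le3\mu_w(1)\max_K|a|$ for all $a\in A$. Each
$a\in A_+$ is a uniform limit on $K$ of squares of polynomials, so
$\mu_w(a)\ge0$.

{\it Step 3: $\mu(f)\ge0$ for strict $f\in A$.} Put $\xi=\theta-\theta_0$.
Take a rational expression of $f$, and subtract a linear combination of the
$q_j$ so that its gradient in $\R^n$ vanishes at $\theta_0$. Then
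$f=\xi^{\sf T}S_0\xi$ for a symmetric matrix $S_0$ over $A$. Write
$q_j=\xi^{\sf T}r_j$ with polynomial vectors $r_j$, so that
$r_j(\theta_0)=\nabla q_j(\theta_0)$. The matrix
\[
S_1=\|\xi\|^2{\rm Id}-\xi\xi^{\sf T}+\sum_jr_jr_j^{\sf T}
\]
is positive semidefinite. Its null space is $T_{\theta_0}M$ at $\theta_0$ and
$\R\xi$ at every other point of $K$. By strictness, $S_0$ is positive definite
on these null spaces. Dini's argument on the product of $K$ and the unit sphere
gives $t$ such that $S=S_0+tS_1$ is positive definite on $K$. We still have
$f=\xi^{\sf T}S\xi$. Completing squares writes $f=\sum_\nu a_\nu w_\nu^2$ with
$a_\nu\in A_+$ and $w_\nu\in\fm$, and Step 2 applies.

{\it Step 4.} Write $h_j=1+u_j$ and form the Riemann sums
\[
v_N=-\frac1N\sum_{r=1}^N\sum_j\alpha_j\frac{u_j}{1+ru_j/N}\in\fm .
\]
They converge to $v$ in $C^2$ near $K$, and $dv_N(\theta_0)=dv(\theta_0)=0$. So
$v_N$ is strict for large $N$, and $\mu(v_N)\ge0$. By (\ref{int}), $\mu(v_N)$
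converges to $\sum_j\alpha_j\Lambda(h_j)$. \qed

\begin{lemma}\label{local}
Let $\varphi$ be a linear functional on $\cV$ such that $\varphi(E)\ge0$ when
$E\succeq0$, and $\varphi(aE)=a(\theta_0)\varphi(E)$ for all $a\in A$ and
$E\in\cV$. If $D\in\cW$ and $D\ge cU$ with $c>0$, then $\varphi(D)\ge0$.
\end{lemma}

\pf Put $T_\nu=(\theta_\nu+t)L[\theta_\nu+t]$, with $t$ large. Then
$\Omega(T_\nu)$ is the $\nu$th column of $\sf P$. So
$E\mapsto E-\sum_\nu\Omega_\nu(E)T_\nu$ is an $A$-linear projection of $\cW$
onto $\cV$. Composing with it extends $\varphi$ to $\cW$, and the rule
$\varphi(aE)=a(\theta_0)\varphi(E)$ persists.

For $h\in A_+$ let $\Lambda(h)=\varphi(L[h])$. This function takes products to
sums and vanishes on constants. Apply $\varphi$ to (\ref{add}) for the pair
$th$, $(1-t)h'$, where $h,h'\in G$ and $0<t<1$. The result is that $\Lambda$ is
convex on $G$. The pair $s_i$, $\eta$, with a constant $\eta>0$, gives
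\begin{equation}\label{facet}
\varphi(s_iL[s_i])\ge(s_i(\theta_0)+\eta)\,\Lambda(s_i+\eta).
\end{equation}

Write $D$ as in (\ref{form}), moving to the second sum each $s_i$ that has no
zero on $K$. For each remaining $i$, Assumption \ref{ass}(iii) provides a point
of $K$ at which only $s_i$ vanishes. As $\theta$ tends to that point,
\[
0\le(D-cU)(\bt,\theta)=(a_i(\bt)-c)\,s_i(\bt)\log\frac1{s_i(\theta)}+O(1).
\]
Therefore
\begin{equation}\label{coef}
a_i\ge c\quad\text{on }K .
\end{equation}
Put $c_i=a_i(\theta_0)>0$, $\sigma_i=s_i(\theta_0)$ and
\[
v_\eta(\theta)=\sum_ic_i(\sigma_i+\eta)L[s_i+\eta](\theta_0,\theta)
+\sum_jb_j(\theta_0)L[h_j](\theta_0,\theta).
\]
By (\ref{facet}),
\[
\varphi(D)\ge\sum_ic_i(\sigma_i+\eta)\Lambda(s_i+\eta)+\sum_jb_j(\theta_0)\Lambda(h_j).
\]
By Lemma \ref{hom}, it remains to show that $v_\eta$ is strict for some
$\eta>0$.

We have
\[
v_\eta(\theta)=v^*(\theta)+\sum_ic_i\int_{\sigma_i}^{s_i(\theta)}
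\frac{x-\sigma_i}{x+\eta}\,dx,
\]
where $v^*=\sum_ic_i(\sigma_i-s_i)+\sum_jb_j(\theta_0)L[h_j](\theta_0,\cdot)$.
Since $\Omega(D)=0$, both $v_\eta$ and $dv_\eta$ vanish at $\theta_0$. As
$\eta\downarrow0$, $v_\eta$ increases to a continuous function
$v_0:K\to(-\infty,\infty]$. For $\theta\in\Theta$, $v_0(\theta)$ is the limit of
$D(\bt,\theta)$ as $\bt\to\theta_0$. Hence (\ref{pinsker}) gives
\begin{equation}\label{low}
v_0(\theta)\ge cc_0\|\theta-\theta_0\|^2\quad\text{on }K .
\end{equation}
The Hessian of $v_\eta$ at $\theta_0$, on a unit tangent vector $\zeta$, is
\[
\nabla^2v^*(\zeta,\zeta)+\sum_i\frac{c_i\,(ds_i\,\zeta)^2}{\sigma_i+\eta}.
\]
It increases as $\eta\downarrow0$. The limit is $+\infty$ if $ds_i\,\zeta\ne0$
for some $i$ with $\sigma_i=0$. Otherwise, by Assumption \ref{ass}(iii),
$\zeta$ is the velocity of a smooth curve in $K$ along which those $s_i$ vanish.
The limit is then the second derivative of $v_0$ along the curve, which is
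positive by (\ref{low}).

By Dini's argument, the Hessian is positive definite for some $\eta_1>0$. So
$v_{\eta_1}>0$ on $O\setminus\{\theta_0\}$ for an open neighborhood $O$ of
$\theta_0$ in $K$. Both properties persist for $\eta\le\eta_1$. Dini's argument
on $K\setminus O$, with (\ref{low}), now gives an $\eta$ for which $v_\eta$ is
strict. \qed

\subsection{The realization theorem}

We can now prove the main result.

\begin{theorem}\label{main}
Under Assumptions \ref{ass}, the following are equivalent for a log-rational
kernel $D$.
\begin{itemize}
\item[(i)] $D\ge0$ on $\Theta\times\Theta$.
\item[(ii)] For every $\beta>0$ there is a finite model $k$ with entries in $A$
such that $D+\beta U=I[k]$.
\end{itemize}
If $\Theta$ is connected, they are also equivalent to
\begin{itemize}
\item[(iii)] For every $\beta>0$, the kernel $D+\beta U$ is a finite Kullback
penalty on some nonempty open subset of $\Theta$.
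\end{itemize}
In particular, if $D\ge cU$ for some $c>0$, then $D$ itself is the KL divergence
of a finite model with rational probabilities, and (\ref{prox}) is an EM
algorithm.
\end{theorem}

\pf Statement (ii) implies (i) and (iii). If $\Theta$ is connected, (iii)
implies (i) by Theorem \ref{rigid}. The last assertion follows by applying (ii)
to $D-cU$. It remains to derive (ii) from (i). Put $F=D+\beta U/2\in\cV$. It
suffices to show that $F\succeq0$.

Fix $\theta_0\in K$, and for $E\in\cV$ define
\[
\rho(E)=\inf\{\gamma(\theta_0):\gamma\in A,\ E\preceq\gamma U\}.
\]
By Lemma \ref{dom}, $\pm E\preceq tU$ for some $t$, so $\rho(E)\le t$. If
$E\preceq\gamma U$, then $(\gamma+t)U\ge0$ pointwise, so $\rho(E)\ge-t$. Thus
$\rho$ is a finite sublinear functional. The Hahn-Banach theorem gives a linear
$\varphi\le\rho$ with $\varphi(-F)=\rho(-F)$.

If $E\succeq0$, then $\varphi(-E)\le\rho(-E)\le0$. Next let $a\in\fm$ and
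$\pm E\preceq tU$. For $\eta>0$ put $b=\eta+a^2/\eta$, so that $b\pm a\in A_+$.
By Lemma \ref{module}(ii),
\[
tbU-aE=\tfrac12(b+a)(tU-E)+\tfrac12(b-a)(tU+E)\succeq0 .
\]
Hence $\varphi(aE)\le t\eta$ for every $\eta$. The same holds for $-a$, so
$\varphi(aE)=0$. Thus $\varphi$ satisfies the hypotheses of Lemma \ref{local},
and $\rho(-F)=-\varphi(F)\le0$.

Let $\epsilon>0$. We have shown that for each $\theta_0\in K$ there is
$\gamma\in A$ with $\gamma(\theta_0)<\epsilon$ and $F+\gamma U\succeq0$.
Finitely many of the open sets $\{\gamma_j<\epsilon\}$ cover $K$. Take a
continuous partition of unity subordinate to this cover, approximate it by
polynomials positive on $K$, and normalize. This gives $\chi_j\in A_+$ with
$\sum_j\chi_j=1$ and $\sum_j\chi_j\gamma_j<\epsilon$ on $K$. By Lemma
\ref{module}(ii),
\[
F+\epsilon U=\sum_j\chi_j(F+\gamma_jU)+\Bigl(\epsilon-\sum_j\chi_j\gamma_j\Bigr)U
\succeq0 .
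\]
Since $\epsilon$ is arbitrary, $F\succeq0$. \qed

\section{Singular boundaries and rational terms}\label{sec:ext}

\subsection{Arbitrary behavior at the boundary}

In hidden Markov models and other graphical models, the functions $h_j$ of
(\ref{intro}) vanish on faces of the parameter space. The $b_j$ need not have
limits there. We now drop all conditions at the boundary and at infinity.

Let $\Theta$ be a connected component of $\{F\ne0\}\subset\R^p$, where $F$ is a
polynomial. Products of open simplices, orthants and cones of positive definite
matrices are of this kind. A {\it Poisson penalty} is the KL divergence
\[
J[\lambda](\bt,\theta)=\sum_z\Bigl(\lambda_z(\bt)\log
\frac{\lambda_z(\bt)}{\lambda_z(\theta)}-\lambda_z(\bt)+\lambda_z(\theta)\Bigr)
\]
of finitely many independent Poisson counts with means $\lambda_z>0$.

\begin{theorem}\label{sing}
Let $D=\sum_jb_jL[h_j]$, where $b_j$ and $h_j$ are rational functions whose
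denominators have no zero in $\Theta$, and $h_j>0$ on $\Theta$.
\begin{itemize}
\item[(i)] There is a finite Kullback penalty $U$ such that $D+\beta U$ is a
finite Kullback penalty for every $\beta>0$ if and only if $D\ge0$ and
$D(\cdot,\theta)$ is bounded for each $\theta$.
\item[(ii)] There is a Poisson penalty $J$ such that $D+\beta J$ is a Poisson
penalty for every $\beta>0$ if and only if $D\ge0$.
\end{itemize}
\end{theorem}

\pf Necessity follows from letting $\beta\to0$ and from the bound
$I[k](\bt,\theta)\le-\log\min_zk_z(\theta)$.

For sufficiency in (i), we may take the $\log h_j$ linearly independent modulo
constants. Each $b_j$ is then a linear combination of functions
$D(\cdot,\theta)-D(\cdot,\theta')$, so it is bounded. From here on we use only
that $D\ge0$ and that the $b_j$ are bounded. Multiply $F$ by the denominators
of the $b_j$ and $h_j$ and by the numerators of the $h_j$. The set $\Theta$
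remains a component of $\{F\neq0\}$.

By Hironaka's theorem \cite{Hir}, the variety $\{F\ne0\}$ is the complement of
a divisor in a smooth projective real variety $Y$ with two properties. The
divisor has smooth components $E_1,\dots,E_m$ with normal crossings, and each
$b_j$ extends to a morphism $Y\to{\mathbb P}^1$. Remove from $Y$ a hypersurface
without real points, so that it becomes affine while $Y(\R)$ stays compact.

Let $\sigma_i$ be a vector of generators of the ideal of $E_i$. Locally
$\sigma_i=t_i\varsigma_i$, where $t_i$ is an equation of $E_i$ and $\varsigma_i$
is a nowhere vanishing regular vector. Let $X$ be the set of tuples
$(x,u_1,\dots,u_m)$ with $x\in Y(\R)$ and $u_i$ a unit vector on the line
$\R\varsigma_i(x)$. It is a compact nonsingular real algebraic set and an
unramified covering of $Y(\R)$. The polynomial $s_i=u_i^{\sf T}\sigma_i$ is
locally $t_i$ times a nonvanishing regular function. Hence
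$X\cap\{s_1\ge0,\dots,s_m\ge0\}$ is a manifold with corners, and its interior is
a copy of $\{F\ne0\}\subset\R^p$. The closure $K$ of $\Theta$ in it is a
connected component.

Choose a polynomial $s_0$ that is positive on $K$ and negative on the other
components. Adjoin $s_0,\dots,s_m$ to the coordinates. Let $\Pi$ be a box in
$\{s_0\ge0,\dots,s_m\ge0\}$ that has these $m+1$ constraints as facets and whose
other facets are far from $X$. After rescaling, Assumptions \ref{ass} hold.

We check that $D$ has the form (\ref{form}). Membership in $A$ can be tested
point by point. Indeed, if $R_\nu f=R'_\nu$ for polynomials $R_\nu,R_\nu'$, and
the $R_\nu$ have no common zero on $K$, then
$f=\sum R_\nu R'_\nu/\sum R_\nu^2$. The morphisms $b_j$ are finite on $K$, so
$b_j\in A$. If $n_{ji}$ is the order of $h_j$ along $E_i$, then
$\tilde h_j=h_j\prod_is_i^{-n_{ji}}\in A_+$. Therefore
\[
D=\sum_i\tilde a_iL[s_i]+\sum_jb_jL[\tilde h_j],\qquad
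\tilde a_i=\sum_jn_{ji}b_j\in A .
\]
Since $D$ is minimal on the diagonal,
$\sum_i(\tilde a_i/s_i)\,ds_i=-\sum_jb_j\,d\tilde h_j/\tilde h_j$ on $\Theta$.
At a point of $K$, the $ds_i$ with $s_i=0$ are linearly independent. Cramer's
rule then shows that the corresponding $\tilde a_i/s_i$ are regular at that
point. So $\tilde a_i/s_i\in A$, and Theorem \ref{main} gives (i).

For (ii), put $w=1+\sum_jb_j^2$. The kernel $w^{-1}D$ is nonnegative and has
bounded coefficients. By the above, there is a finite model $k^0$ such that for
every $\beta>0$ we can write $\beta^{-1}w^{-1}D+I[k^0]=I[k]$. Then
\[
J[\beta wk]=\beta J[w]+\beta wI[k]=D+\beta\bigl(J[w]+wI[k^0]\bigr)=D+\beta J[wk^0],
\]
which proves (ii). \qed

\subsection{Penalties with rational terms}

Quadratic bounds, supporting hyperplanes and the arithmetic-geometric mean
inequality produce terms that are rational in $\theta$. One real-valued missing
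variable accounts for all of them.

\begin{theorem}\label{gam}
Under Assumptions \ref{ass}, let
\[
D(\bt,\theta)=D_0(\bt,\theta)+\sum_{j=1}^Nf_j(\bt)\bigl(e_j(\theta)-e_j(\bt)\bigr),
\qquad D_0\in\cW,\quad f_j,e_j\in A,
\]
and suppose that $D\ge0$. For every $\beta>0$, the kernel $D+\beta U$ is the KL
divergence of a pair $(Z,T)$. Here $Z$ follows a finite model with entries in
$A$, and given $Z$ the variable $T$ has a gamma law with constant shape and
rate in $A_+$.
\end{theorem}

\pf Splitting terms and changing signs of the $e_j$, we may assume $f_j\in A_+$.
Put $r_j=e_j+t$ and $\pi_j=f_jr_j/\alpha$ for large constants $t$ and $\alpha$.
Put also $r_0=1$ and $\pi_0=1-\sum_{j\ge1}\pi_j$. Draw a label $j$ with
probability $\pi_j$, and then $T$ from the gamma law with shape $\alpha$ and
rate $r_j$. The divergence of this pair is
\[
\Gamma=I[\pi]+\sum_{j\ge1}f_j\bigl(r_jL[r_j]+e_j(\theta)-e_j(\bt)\bigr).
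\]
Elements of $A$ are Lipschitz on $K$, and $x\log(x/x')-x+x'\le(x-x')^2/x'$. So
the sum is $O(1/t)\|\theta-\bt\|^2$, and for fixed $t$ the first term is
$O(1/\alpha)\|\theta-\bt\|^2$. By (\ref{pinsker}) we can arrange that
$\Gamma\le\beta U/2$. The kernel $D+\beta U-\Gamma$ lies in $\cW$ and is at least
$\beta U/2$. By Theorem \ref{main} it equals $I[k]$ for some $k$. Let $Z$
consist of the label $j$ and an independent draw from $k$. \qed

\subsection{Discussion}

Theorem \ref{gam} applies to the random graph and total variation surrogates of
Wu and Lange \cite{WL}, on any compact box in the parameter space. After an
arbitrarily small Kullback proximal term is added, each of them defines an EM
algorithm whose missing data are one label and one gamma variable.

Theorem \ref{main} also turns information inequalities into identities. Let $W$
be a finite channel with positive entries, and let $U$ be the KL divergence on
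its input simplex. The strong data processing inequality is
$I[W\theta]\le\eta_WU$, with $\eta_W$ the contraction coefficient. For every
$\eta>\eta_W$, the theorem gives a finite rational model $k$ with
$\eta U=I[W\theta]+I[k]$.

The value $\beta=0$ cannot be included in Theorem \ref{main}(ii). On $(0,1)$,
the kernel $(2\bt-1)^2U$ is nonnegative and vanishes identically at $\bt=1/2$.
Any model realizing it would be constant, which is impossible. We do not decide
which penalties on this boundary are realizable, and the proof gives no bound on
the number of values of $Z$.

\section{Application to Poisson data}\label{sec:poisson}

\subsection{The over-relaxed iteration}

Let $y_j$ be independent Poisson counts with means proportional to
$(P\theta)_j$, not all zero. We assume that $P$ has positive entries, as for a
Gaussian blur, and that its columns sum to one. The total intensity is estimated
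by the total count. It remains to maximize
\[
l(\theta)=\sum_jw_j\log(P\theta)_j,\qquad w_j=y_j\Big/\sum_{j'}y_{j'},
\]
over the probability simplex. Here $s_i=\theta_i$, and $U$ is the multinomial
divergence. Put $G_i(\theta)=\sum_jw_jP_{ji}/(P\theta)_j$. The EM algorithm of
Shepp and Vardi \cite{SV} is $\theta_i\mapsto\theta_iG_i(\theta)$. Its penalty,
per count, is the log-rational kernel
\[
I_y=\sum_iG_i\theta_iL[\theta_i]-\sum_jw_jL[(P\theta)_j].
\]
The over-relaxed iteration \cite{LM,HSSW} is
\begin{equation}\label{over}
\theta_i\longmapsto\theta_i+\omega\,\theta_i\bigl(G_i(\theta)-1\bigr).
\end{equation}
When its values are positive, it is the proximal iteration for $l$ with the
penalty $D_\omega=I_y-(1-1/\omega)U$.

Let $k^j(\theta)$ be the law $(P_{ji}\theta_i/(P\theta)_j)_i$, and define
\[
\lambda(\theta)=\min_{\xi\text{ nonconstant}}
\frac{\sum_jw_j{\rm Var}_{k^j(\theta)}(\xi)}{{\rm Var}_\theta(\xi)},\qquad
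\lambda^*=\inf_{\theta\in\Theta}\lambda(\theta),\qquad
\omega^*=\frac1{1-\lambda^*}.
\]

\begin{proposition}\label{thr}
We have $1<\omega^*\le\infty$. If $0<\omega<\omega^*$, then $D_\omega$ is the KL
divergence of a finite model with rational probabilities, and (\ref{over}) is an
EM algorithm with finite missing data. If $\omega>\omega^*$, then $D_\omega$ is
not a finite Kullback penalty on any nonempty open set.
\end{proposition}

\pf In the coordinates $\eta_i=\log\theta_i$, the kernel $I_y-cU$ is the Bregman
divergence of
\[
\Phi_c(\eta)=\sum_jw_j\log(Pe^\eta)_j-c\log\sum_ie^{\eta_i}.
\]
This divergence is unchanged when a constant vector is added to either argument.
The Hessian form of $\Phi_c$ is
$\sum_jw_j{\rm Var}_{k^j(\theta)}-c\,{\rm Var}_\theta$. So $I_y\ge cU$ if and
only if $c\le\lambda^*$.

Let $m_j=\min_iP_{ji}>0$. Then $k^j(\theta)\ge m_j\theta$ entrywise, which gives
$\lambda^*\ge\sum_jw_jm_j>0$. By (\ref{coef}), $G_i\ge\lambda^*$. Since
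$\sum_i\theta_iG_i=1$, we get $\lambda^*\le1$.

If $\omega<\omega^*$, then $c=\lambda^*-1+1/\omega$ is positive. The values of
(\ref{over}) are then positive, $D_\omega\ge cU$, and Theorem \ref{main}
applies. Multiplying by the total count preserves membership in $\cC$. If
$\omega>\omega^*$, then $D_\omega$ is negative somewhere, and Theorem
\ref{rigid} applies. \qed

The negative statement includes every $\omega$ with
$\lambda^*<1-1/\omega<\lambda(\theta_{ML})$, where $\theta_{ML}$ is an interior
ML estimate. For these $\omega$ the surrogate is a valid lower bound near
$\theta_{ML}$, yet no finite missing data produce it there.

\subsection{Strong blurring}

The known way to reduce the Shepp-Vardi complete data is to treat the common
part $m_j$ of each row as background \cite{FH,Yu}. This gives (\ref{over}) with
$1/\omega=1-\sum_jw_jm_j/(P\theta)_j$. For noiseless data $w=P\theta^*$, the
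factor at $\theta^*$ is $1/(1-\sum_jm_j)$. It is at most the reciprocal of the
largest total variation distance between two columns of $P$.

Suppose that $|P_{ji}-\pi_j|\le\kappa\pi_j$ for a probability vector $\pi$ and
some $\kappa<1$, and that $w=P\theta^*$. Then
\[
|G_i-1|=\Bigl|\sum_j\frac{(P_{ji}-(P\theta)_j)(w_j-(P\theta)_j)}{(P\theta)_j}\Bigr|
\le\frac{4\kappa^2}{1-\kappa}.
\]
If $\xi$ has mean zero and variance one under $\theta$, then
$|{\sf E}_{k^j}\xi|\le\kappa/(1-\kappa)$. Hence
\[
\sum_jw_j{\rm Var}_{k^j}(\xi)=\sum_i\theta_iG_i\xi_i^2-\sum_jw_j({\sf E}_{k^j}\xi)^2
\ge1-\frac{5\kappa^2}{(1-\kappa)^2},
\]
and so $\omega^*\ge(1-\kappa)^2/(5\kappa^2)$. When the columns differ by order
$\kappa$ in total variation, background subtraction lengthens the Shepp-Vardi
step by a factor of order $1/\kappa$. Proposition \ref{thr} supplies finite
missing data that lengthen it by a factor of order $1/\kappa^2$, with the same
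cost per iteration.

\section{Conclusions}

We have proved a converse to the proximal interpretation of EM with finite
missing data. A nonnegative log-rational penalty becomes the KL divergence of a
finite model after an arbitrarily small Kullback term is added. It is such a
divergence already if it dominates a positive multiple of that term. Conversely,
a finite realization on any open set forces nonnegativity on the whole connected
domain. Finitely many Poisson counts cover unbounded coefficients, and one gamma
variable covers rational terms. For the Poisson inverse problem, these results
locate the threshold at which the over-relaxed surrogate ceases to come from
finite missing data.

\begin{thebibliography}{99}

\bibitem{BMDG} A. Banerjee, S. Merugu, I. S. Dhillon and J. Ghosh, ``Clustering
with Bregman divergences,'' {\it J. Mach. Learn. Res.}, vol. 6, 2005.

\bibitem{BM} C. Berg and P. H. Maserick, ``Exponentially bounded positive
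definite functions,'' {\it Illinois J. Math.}, vol. 28, 1984.

\bibitem{BK} S. Bloch and K. Kato, ``$p$-adic \'etale cohomology,'' {\it Publ.
Math. IH\'ES}, vol. 63, 1986.

\bibitem{BSS} S. Burgdorf, C. Scheiderer and M. Schweighofer, ``Pure states,
nonnegative polynomials and sums of squares,'' {\it Comment. Math. Helv.},
vol. 87, 2012.

\bibitem{Cal} E. Calabi, ``Isometric imbedding of complex manifolds,'' {\it Ann.
of Math.}, vol. 58, 1953.

\bibitem{CD} F. Caron and A. Doucet, ``Efficient Bayesian inference for
generalized Bradley-Terry models,'' {\it J. Comput. Graph. Statist.}, vol. 21,
2012.

\bibitem{Cat} J.-L. Cathelineau, ``Remarques sur les diff\'erentielles des
polylogarithmes uniformes,'' {\it Ann. Inst. Fourier}, vol. 46, 1996.

\bibitem{CH} S. Chr\'etien and A. O. Hero, ``Kullback proximal algorithms for
maximum likelihood estimation,'' {\it IEEE Trans. Inform. Theory}, vol. 46,
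2000.

\bibitem{CH2} S. Chr\'etien and A. O. Hero, ``On EM algorithms and their
proximal generalizations,'' {\it ESAIM Probab. Stat.}, vol. 12, 2008.

\bibitem{DLR} A. P. Dempster, N. M. Laird and D. B. Rubin, ``Maximum likelihood
from incomplete data via the EM algorithm,'' {\it J. Roy. Statist. Soc. B},
vol. 39, 1977.

\bibitem{FH} J. A. Fessler and A. O. Hero, ``Penalized maximum-likelihood image
reconstruction using space-alternating generalized EM algorithms,'' {\it IEEE
Trans. Image Process.}, vol. 4, 1995.

\bibitem{Han} D. Handelman, ``Representing polynomials by positive linear
functions on compact convex polyhedra,'' {\it Pacific J. Math.}, vol. 132, 1988.

\bibitem{HSSW} D. P. Helmbold, R. E. Schapire, Y. Singer and M. K. Warmuth, ``A
comparison of new and old algorithms for a mixture estimation problem,''
{\it Machine Learning}, vol. 27, 1997.

\bibitem{Hir} H. Hironaka, ``Resolution of singularities of an algebraic variety
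over a field of characteristic zero, I, II,'' {\it Ann. of Math.}, vol. 79,
1964.

\bibitem{LHY} K. Lange, D. R. Hunter and I. Yang, ``Optimization transfer using
surrogate objective functions,'' {\it J. Comput. Graph. Statist.}, vol. 9, 2000.

\bibitem{Le} H. V. L\^e, ``Statistical manifolds are statistical models,''
{\it J. Geom.}, vol. 84, 2005. See also arXiv:math/0506163.

\bibitem{LM} R. M. Lewitt and G. Muehllehner, ``Accelerated iterative
reconstruction for positron emission tomography based on the EM algorithm for
maximum likelihood estimation,'' {\it IEEE Trans. Med. Imaging}, vol. 5, 1986.

\bibitem{Meng} X.-L. Meng, Discussion of \cite{LHY}, {\it J. Comput. Graph.
Statist.}, vol. 9, pp. 35--43, 2000.

\bibitem{MvD} X.-L. Meng and D. van Dyk, ``The EM algorithm: an old folk-song
sung to a fast new tune,'' {\it J. Roy. Statist. Soc. B}, vol. 59, 1997.

\bibitem{MP} E. Mossel and Y. Peres, ``New coins from old: computing with
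unknown bias,'' {\it Combinatorica}, vol. 25, 2005.

\bibitem{SV} L. A. Shepp and Y. Vardi, ``Maximum likelihood reconstruction for
emission tomography,'' {\it IEEE Trans. Med. Imaging}, vol. 1, 1982.

\bibitem{WL} T. T. Wu and K. Lange, ``The MM alternative to EM,'' {\it Statist.
Sci.}, vol. 25, pp. 492--505, 2010.

\bibitem{Yu} Y. Yu, ``Improved EM for mixture proportions with applications to
nonparametric ML estimation for censored data,'' preprint, 2010.

\end{thebibliography}

\end{document}
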